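# Accuracy limits for optimal pricing control in distribution networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pricing controller of Bürger, De Persis and Allgöwer routes a time-varying supply optimally by inverting a Laplacian whose weights are the inverse curvatures of the flow costs. This paper asks how inaccurate these weights may be. We assume smooth Legendre-type costs of positive curvature, a balanced and bounded supply, an uncapacitated spanning tree, and an exact feed-forward term. The *tolerance* of a network is the supremum of the relative weight errors in the feedback term for which one gain works for all costs and supplies. Every connected network on $n$ nodes has tolerance at least $\sin(\pi/n)$. For every even $n\ge4$, a planar network of degree at most four has exactly this tolerance. The tolerance is one for cactus networks and at most $7/9$ for all others. It is bounded away from zero on a family of networks if and only if the family excludes some fan as a minor. If the feed-forward term is also inaccurate, the same bounds govern whether the closed loop forgets its initial condition.

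## I. Introduction

In a distribution network, goods enter at some inventories, leave at others, and travel along lines whose use has a cost. For convex costs, the cheapest routing is described by one price per inventory. When supply and demand vary, a controller has to keep these prices at their moving optimal values.

Bürger, De Persis and Allgöwer [1] solved this problem with a continuous-time Newton method for the prices. Their controller balances the inventories and attains the optimal flow for every gain, however fast the supply changes and however ill-conditioned the costs are. It relies on the exact solution of a Dirichlet problem whose weights depend on the current flows on all lines. An implementation will have only approximate weights, because they are tabulated, estimated, or reported from a distance.

Exact inverse Hessians also underlie later continuous-time prediction-correction methods [2]; see [3] for a recent account. For static problems, inexactness is well understood. Approximate Newton steps for network flows are studied in [4], and a reference function whose Hessian is correct within any fixed factor gives linear convergence at a dimension-free rate [5]. For time-varying network problems, approximate inverse Hessians are analyzed in [6], with bounds that depend on convexity and smoothness constants of the costs. We know of no earlier result on how much inaccuracy the cost-independent guarantee of [1] can survive.

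We show that the answer depends on the graph. A relative error below $\sin(\pi/n)$ is tolerated on every network with $n$ nodes, and for even $n$ this threshold cannot be raised (Theorem 1). We also characterize the networks that tolerate every relative error below one (Theorem 2), and the families that tolerate a fixed positive error (Theorem 3). As in [1], the gain must work for all supplies. The counterexamples defeat every gain and need no capacity constraints.

Several tools are borrowed. Kirchhoff's formula [7], which [1] uses to construct the controller, writes electrical flows as averages of tree flows; the general convex hull property is in [8]. Common norms and averaging are standard for switched systems [9]. Inequality (13) below is a discrete form of Nicaise's spectral gap bound [10], [12], and we prove it by the Eulerian doubling argument of [11]. The extremal network consists of two of Walecki's classical zigzag paths. Fans are known as the obstructions to bounded branch-depth of binary matroids [13].

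Section II introduces the inexact controllers, and Section III reduces their analysis to spanning trees. Sections IV and V treat the size and the topology of the network. Examples follow in Section VI.

**Preliminaries:** A network $G$ is a connected simple graph with $n\ge2$ nodes. Its incidence matrix, for an arbitrary orientation, is $B$, with columns $b_e$. We write $\mathcal H=\{y\in\mathbb R^n:\mathbf 1^Ty=0\}$ and regard Laplacians with positive weights as invertible maps on $\mathcal H$. The smallest eigenvalue of $L_0=BB^T$ on $\mathcal H$ is $s_2>0$. The Euclidean norm is $\|\cdot\|$. For any norm $\|\cdot\|_*$, the logarithmic norm of a linear map is
$$\nu(R)=\lim_{t\downarrow0}\frac{\|I+tR\|_*-1}{t}.$$
It is convex and positively homogeneous, and satisfies $\nu(R)\le\|R\|_*$ and $\nu(R+cI)=\nu(R)+c$. A *minor* is obtained by deleting nodes or edges and contracting edges.

## II. Pricing control with inexact weights

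The storage levels $x$, flows $\lambda$ and supply $d$ are related by
$$\dot x=B\lambda+d(t).\tag{1}$$
We use the hypotheses of the feedback theorem in [1], and make explicit the positive curvature that its controller needs.

**Assumption 1.** The supply is $d=Pw$, where $w$ solves a smooth system $\dot w=s(w)$ in a compact invariant set, and $\mathbf 1^Td=0$.

Thus $d$ and $\dot d$ are bounded. Every smooth periodic signal in $\mathcal H$ is admitted, with $w=(\cos\omega t,\sin\omega t,d)$.

**Assumption 2.** Each cost $\mathcal P_e$ is smooth on $(-\bar\lambda_e,\bar\lambda_e)$, satisfies $\mathcal P_e''>0$, and has a derivative that maps onto $\mathbb R$. The lines with $\bar\lambda_e=\infty$ contain a spanning tree.

Let $\phi_e=(\mathcal P_e')^{-1}$ and call $h_e=\phi_e'>0$ the *weight* of line $e$. For prices $\zeta$, define
$$F(\zeta)=B\phi(B^T\zeta),\qquad Z=F(\zeta)+d,\qquad L(\zeta)=B\,\mathrm{diag}\big(h_e(b_e^T\zeta)\big)B^T.$$
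The flow $\lambda^w$ that minimizes $\sum_e\mathcal P_e(\lambda_e)$ subject to $B\lambda+d=0$ equals $\phi(B^T\zeta)$ when $Z=0$. The controller of [1] is
$$\lambda=\phi(B^T\zeta)-B^Tx,\tag{2}$$
$$\dot\zeta=-L(\zeta)^{-1}(\dot d+x+kZ),\qquad k>0.\tag{3}$$
The means of $x$ and $\zeta$ are constant and do not affect the flows, so we take $x,\zeta\in\mathcal H$ throughout.

Let $0\le\delta<1$. A pair $(h,\hat h)$ of positive weight vectors is *$\delta$-accurate* if
$$(1-\delta)\hat h_e\le h_e\le(1+\delta)\hat h_e\quad\text{for all }e.\tag{4}$$
These pairs form a convex set. Smooth positive functions $\hat h_e$ on $\mathbb R$ are *$\delta$-accurate weights* if (4) holds pointwise. Let $\hat L(\zeta)$ be the Laplacian formed with them. We keep (2) and replace (3) by one of
$$\dot\zeta=-L(\zeta)^{-1}\dot d-\hat L(\zeta)^{-1}(x+kZ),\tag{5}$$
$$\dot\zeta=-\hat L(\zeta)^{-1}(\dot d+x+kZ).\tag{6}$$
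Under (5) the optimal trajectory is still a solution. Under (6) it generally is not, and the question is whether all solutions approach one nearly optimal trajectory.

**Definition 1.** The network *tolerates* $\delta$ if there is a gain $k>0$ with the following property. For all supplies and costs satisfying Assumptions 1 and 2, and all $\delta$-accurate weights, every solution of (1), (2), (5) is bounded and satisfies
$$B^Tx(t)\to0,\qquad\lambda(t)-\lambda^w(t)\to0.\tag{7}$$
The *tolerance* $\delta^*(G)$ is the supremum of the tolerated $\delta\in[0,1)$.

The theorem of [1] is the case $\delta=0$.

## III. Reduction to spanning trees

Put $A=L\hat L^{-1}$. Under (5), the closed loop is
$$\dot Z=-A(x+kZ),\qquad\dot x=Z-L_0x.\tag{8}$$
Under (6), the term $(I-A)\dot d$ is added to the first equation. The eigenvalues of $A$ always lie in $[1-\delta,1+\delta]$, but its eigenvectors move with the prices.

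For a spanning tree $T$ and $y\in\mathcal H$, let $f_T(y)$ be the unique flow supported on $T$ with $Bf_T(y)=y$. Given signs $\sigma_e=\pm1$, define the *tree reflection*
$$Ry=B\,\mathrm{diag}(\sigma)f_T(y).$$
Equivalently, $Rb_e=\sigma_eb_e$ for $e\in T$. Let $\mathcal C$ be the convex hull of all tree reflections. It is compact, contains $I$, and equals $-\mathcal C$. We associate two numbers with $G$:
$$\mu(G)=\inf_{\|\cdot\|_*}\ \max_{R\in\mathcal C}\nu(R),\qquad
\rho(G)=\max\{\text{real eigenvalues of maps in }\mathcal C\}.$$
By convexity, the maximum defining $\mu$ is attained at a tree reflection.

**Proposition 1 (Mismatch).** *The closed convex hull of the maps $L\hat L^{-1}$, over all $\delta$-accurate pairs, is $I+\delta\mathcal C$.*

*Proof.* Kirchhoff's formula [7] states that
$$\mathrm{diag}(\hat h)B^T\hat L^{-1}y=\sum_Tp_Tf_T(y),\tag{9}$$
where the probabilities $p_T$ are proportional to $\prod_{e\in T}\hat h_e$. Write $h=(I+\delta D)\hat h$, with $D$ diagonal and entries in $[-1,1]$. Then
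$$L\hat L^{-1}=I+\delta\sum_Tp_TBDf_T\in I+\delta\mathcal C.$$
Conversely, take $\hat h_e=1$ and $h_e=1+\delta\sigma_e$ on $T$, and $h_e=\hat h_e=\epsilon$ elsewhere. As $\epsilon\to0$ we have $p_T\to1$, so $L\hat L^{-1}\to I+\delta R$. □

We record a second consequence of (9). The difference of two flows $\phi(B^T\zeta)$ and $\phi(B^T\zeta')$ equals $\mathrm{diag}(\bar h)B^T(\zeta-\zeta')$, where $\bar h$ is the mean weight along the segment from $\zeta'$ to $\zeta$. It is therefore an average of tree flows, which gives
$$\|\phi(B^T\zeta)-\phi(B^T\zeta')\|_\infty\le\|F(\zeta)-F(\zeta')\|_1.\tag{10}$$
If $F(\zeta)$ is bounded, so are the flows on an uncapacitated spanning tree, and hence so is $\zeta$. Thus $F$ is proper. Since its Jacobian $L$ is invertible, it is a diffeomorphism of $\mathcal H$.

**Proposition 2 (Sufficient accuracy).** *Let $\delta\mu(G)<1$. There are $k_0$ and $C$, depending only on $G$ and $\delta$, such that the following holds for $k\ge k_0$, under Assumptions 1 and 2, with any $\delta$-accurate weights.*

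*(i) With (5), every solution is bounded and (7) holds exponentially.*

*(ii) With (6), every solution is bounded, and*
$$\limsup_{t\to\infty}\big(\|x\|+\|\lambda-\lambda^w\|\big)\le\frac{C\delta}{k}\sup_t\|\dot d\|.$$
*Moreover, the storage levels and flows of any two solutions approach each other exponentially.*

*Proof.* Choose a norm and $\eta>0$ such that $\nu(-A)\le-\eta$ for all $A\in I+\delta\mathcal C$. By compactness there is a constant $c$, depending only on $G$ and $\delta$, for which the upper right derivatives along (8) satisfy
$$\begin{aligned}D^+\|Z\|_*&\le-k\eta\|Z\|_*+c\|x\|,\\ D^+\|x\|&\le c\|Z\|_*-s_2\|x\|.\end{aligned}\tag{11}$$
Let $k\ge k_0=2c^2/(\eta s_2)$. The comparison matrix is Hurwitz and has nonnegative off-diagonal entries, so $Z$ and $x$ decay exponentially. Since $F$ is proper, $\zeta$ is bounded and the solution exists for all time. Claim (i) follows from (10).

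Under (6), the first inequality acquires the term $c\delta\|\dot d\|$. The same comparison gives boundedness and
$$\limsup\|Z\|_*\le\frac{2c\delta}{k\eta}\sup\|\dot d\|,\qquad\limsup\|x\|\le\frac c{s_2}\limsup\|Z\|_*.$$
Together with (10), this proves the error bound.

For the last claim, put $\hat\phi_e(z)=\int_0^z\hat h_e$ and $u=B\hat\phi(B^T\zeta)$. Then (6) reads
$$\dot u=-(\dot d+x+kZ).$$
Let $\Delta$ denote the difference of two solutions. The mean weights along the segment between their prices form a $\delta$-accurate pair. Hence $\Delta Z=A(t)\Delta u$ with $A(t)\in I+\delta\mathcal C$, and
$$\Delta\dot u=-kA(t)\Delta u-\Delta x,\qquad\Delta\dot x=A(t)\Delta u-L_0\Delta x.$$
If $c$ was chosen large enough, $(\Delta u,\Delta x)$ also satisfies (11). It decays exponentially, and by (10) so does $\Delta\lambda$. □

**Proposition 3 (Insufficient accuracy).** *Let $1/\rho(G)<\delta<1$. There are smooth, strongly convex costs without capacities, and $\delta$-accurate weights, such that the following holds for every $k>0$.*

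*(i) With (5), there is a smooth periodic supply for which (7) fails from almost every initial condition.*

*(ii) With (6), there is a smooth periodic supply with a periodic solution to which almost no solution converges.*

*Proof.* We first find an element of $I+\delta\mathcal C$ with negative determinant. Let $R\in\mathcal C$ have the eigenvalue $\rho=\rho(G)$, and fix a spanning tree $T$. The maps
$$I-R/\rho+BDf_T,\qquad D\text{ diagonal},\quad|D_{ee}|\le\delta-1/\rho,$$
belong to $I+\delta\mathcal C$. In the basis $(b_e)_{e\in T}$, the last summand is diagonal. The determinant is therefore affine in each $D_{ee}$, and the product $\prod_{e\in T}D_{ee}$ has coefficient one. Its values at the corners of the cube are thus not all zero. Their mean is its value at $D=0$, which is zero. So some corner gives a negative determinant.

By Proposition 1, a finite convex combination of maps $L\hat L^{-1}$ also has negative determinant. Choose a smooth $1$-periodic path $(g(s),\hat g(s))$ of $\delta$-accurate pairs that rests at these finitely many pairs for almost the corresponding fractions of its period. Let $a(s)$ be the map $L\hat L^{-1}$ along the path. If the transitions are short, its mean $\bar a$ has $\det\bar a<0$.

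Next we realize this path by costs. Choose $p\in\mathcal H$ with distinct entries and set
$$h_e(z)=g_e\!\left(\frac{Nz}{b_e^Tp}\right),\qquad\hat h_e(z)=\hat g_e\!\left(\frac{Nz}{b_e^Tp}\right).$$
Let $\phi_e(z)=\int_0^zh_e$ and $\mathcal P_e(\lambda)=\int_0^\lambda\phi_e^{-1}$. All weights lie between two positive constants, so these costs are strongly convex and satisfy Assumption 2.

Along $\zeta^\circ(t)=p\sin\omega t$ we have $A(t)=a(N\sin\omega t)$. The time average of this map is
$$\bar A=\frac1\pi\int_{-1}^1\frac{a(Ns)}{\sqrt{1-s^2}}\,ds.$$
It does not depend on $\omega$, and tends to $\bar a$ as $N\to\infty$ by the Riemann–Lebesgue lemma. Fix $N$ with $\det\bar A<0$. The costs and weights are now fixed.

Given $k>0$, consider the Hurwitz map
$$M_0=\begin{pmatrix}-kI&-I\\I&-L_0\end{pmatrix}$$
on $\mathcal H\times\mathcal H$. Its determinant is positive, since the dimension is even.

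For (5), take $d=-F(\zeta^\circ)$. Then $(\zeta,x)=(\zeta^\circ,0)$ is the optimal trajectory. In the coordinates $(Z,x)$, the linearization along it has the matrix $\mathrm{diag}(A(t),I)\,M_0$.

For (6), let $u^\circ=B\hat\phi(B^T\zeta^\circ)$, and let $(Z^\circ,x^\circ)$ be the periodic solution of the stable linear system
$$\dot Z=-kZ-x+\tfrac d{dt}\big(F(\zeta^\circ)-u^\circ\big),\qquad\dot x=Z-L_0x.$$
With $d=Z^\circ-F(\zeta^\circ)$ we get $\dot u^\circ=-(\dot d+x^\circ+kZ^\circ)$. Thus $(\zeta^\circ,x^\circ)$ is a periodic solution of the closed loop. In the coordinates $(u,x)$, its linearization has the matrix $M_0\,\mathrm{diag}(A(t),I)$.

In both cases the averaged matrix $\bar M$ has determinant $\det\bar A\det M_0<0$. As the dimension is even, $\bar M$ has a positive real eigenvalue. The transition matrix over the period $\tau=2\pi/\omega$ is $I+\tau\bar M+O(\tau^2)$. For large $\omega$ it therefore has an eigenvalue outside the unit circle.

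The closed-loop vector field is smooth and has linear growth, so its period map is a diffeomorphism. By the center-stable manifold theorem [14, Theorem III.7], the orbits that remain near the fixed point lie on a $C^1$ submanifold of positive codimension. The orbits converging to it lie in countably many preimages of this submanifold, which form a null set. This proves (ii). Since (7) implies $(Z,x)\to0$, it also proves (i). □

Propositions 2 and 3 give
$$\frac1{\mu(G)}\le\delta^*(G)\le\frac1{\rho(G)}.\tag{12}$$
Every bound below is obtained through (12), and so applies equally to (6) in the sense of parts (ii).

**Remark 1.** If the costs may depend on $k$, the period can be prescribed. Fix $\omega$ and let $N\to\infty$. The bounded coefficients $a(N\sin\omega t)$ converge weakly to $\bar a$, so the transition matrix converges to that of the averaged system, which is unstable.

## IV. Tolerance and network size

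**Theorem 1 (Worst-case tolerance).** *Every network on $n$ nodes satisfies*
$$\delta^*(G)\ge\sin(\pi/n).$$
*For every $n\ge3$ there is a planar network $G_n$ on $n$ nodes, of degree at most four, with*
$$\delta^*(G_n)=\sin(\pi/n)\quad(n\text{ even}),\qquad\delta^*(G_n)\le2\sin\big(\pi/(2n)\big)\quad(n\text{ odd}).$$

*Proof.* Put $\vartheta=\pi/n$. For the first claim we bound $\mu$ using the Euclidean norm. We need to show $y^TRy\le\|y\|^2/\sin\vartheta$ for every tree reflection $R$ and every $y\in\mathcal H$.

Let $T^+$ and $T^-$ be the forests of positive and negative tree edges, each on all $n$ nodes. Set $y^\pm=(y\pm R^Ty)/2$, with the adjoint taken on $\mathcal H$. Then
$$y=y^++y^-,\qquad y^TRy=\|y^+\|^2-\|y^-\|^2.$$
Since $Rb_e=\sigma_eb_e$, the vector $y^+$ is constant on each component of $T^-$, and $y^-$ is constant on each component of $T^+$. We claim that any two vectors in $\mathcal H$ with these properties satisfy
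$$|(y^+)^Ty^-|\le\cos\vartheta\,\|y^+\|\,\|y^-\|.\tag{13}$$

Form a bipartite graph whose vertices are the components of $T^-$ and of $T^+$. Each node of $G$ gives one edge, joining the two components that contain it. This graph is connected because $T$ is. Doubling its edges gives an Euler tour of length $2n$, which visits each component as often as that component has nodes.

Let $g_1,\dots,g_{2n}$ be the values read along the tour, using $y^+$ on components of $T^-$ and $y^-$ on components of $T^+$. With cyclic indices,
$$\sum_jg_j=0,\qquad\sum_jg_j^2=\|y^+\|^2+\|y^-\|^2,\qquad\sum_jg_jg_{j+1}=2(y^+)^Ty^-.$$
The second largest adjacency eigenvalue of the $2n$-cycle is $2\cos\vartheta$. Hence
$$2(y^+)^Ty^-\le\cos\vartheta\,\big(\|y^+\|^2+\|y^-\|^2\big).$$
Rescaling the two vectors and changing the sign of one gives (13).

With $\alpha=\|y^+\|$ and $\beta=\|y^-\|$, we conclude that
$$\|y\|^2\ge\alpha^2+\beta^2-2\alpha\beta\cos\vartheta\ge(\alpha^2-\beta^2)\sin\vartheta.$$
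The last step holds because the vector $(2\alpha\beta,\alpha^2-\beta^2)$ has length $\alpha^2+\beta^2$. Thus $\mu(G)\le1/\sin\vartheta$.

We now construct $G_n$ on the node set $\mathbb Z_n$. For an integer $c$, let $E_c$ consist of the edges $\{j,j'\}$ with $j\ne j'$ and $j+j'\equiv c$. The involutions $j\mapsto c-j$ and $j\mapsto c+1-j$ compose to the unit shift and have two fixed points in total. Hence $T_c=E_c\cup E_{c+1}$ is connected, has $n-1$ edges, and is a path. Set
$$G_n=T_0\cup T_{\lfloor n/2\rfloor}.$$
When the nodes are placed in order on a circle, each $T_c$ is a rotated or reflected copy of the noncrossing zigzag $0,1,-1,2,-2,\dots$. Drawing one path inside the circle and the other outside shows that $G_n$ is planar.

Let $R_c$ be the reflection of $T_c$ with sign $+$ on $E_c$ and sign $-$ on $E_{c+1}$. The vector
$$v_c(j)=\sin\big((2j-c)\vartheta\big)$$
is odd under $j\mapsto c-j$, so it lies in the span of the $b_e$ with $e\in E_c$. Therefore
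$$R_cv_c=v_c,\qquad R_cv_{c+1}=-v_{c+1}.$$
All $v_c$ lie in one plane, which we identify with $\mathbb C$ so that $v_c=e^{\mathrm ic\vartheta}$. This plane is invariant under every $R_c$. Checking on $v_c$ and $v_{c+1}$ shows that
$$R_c\,\xi=\frac{\mathrm i}{\sin\vartheta}\Big(\xi\cos\vartheta-e^{\mathrm i(2c+1)\vartheta}\,\bar\xi\Big).$$
The first term does not depend on $c$. Consequently $\tfrac12(R_0-R_c)$ acts as $\xi\mapsto\gamma\bar\xi$, where $|\gamma|=|\sin c\vartheta|/\sin\vartheta$. Such a map has the real eigenvalues $\pm|\gamma|$.

For $c=\lfloor n/2\rfloor$, the map $\tfrac12(R_0-R_c)$ belongs to $\mathcal C$. Hence $\rho(G_n)\ge1/\sin\vartheta$ for even $n$, and $\rho(G_n)\ge\cos(\vartheta/2)/\sin\vartheta$ for odd $n$. The theorem follows from (12). □

**Remark 2.** Substituting $y=\hat L\zeta$ gives a matrix inequality. If two Laplacians on $n$ nodes have weights satisfying (4) with $\delta\le\sin(\pi/n)$, then $L\hat L+\hat LL$ is positive semidefinite, however widely the weights differ between lines.

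## V. Tolerance and network topology

A large network need not have a small tolerance. A *cactus* is a network in which every block is an edge or a cycle. The *fan* $\mathsf F_q$ consists of a path $1,\dots,q$, called the rim, and a hub $0$ joined to every rim node by a spoke.

**Proposition 4 (Minors).** *If a network $G'$ is a minor of $G$, then $\rho(G')\le\rho(G)$. Moreover, $\rho(\mathsf F_3)\ge9/7$, and for $q\ge2$,*
$$\rho(\mathsf F_q)\ge\tfrac12\sqrt{q+1},\qquad\mu(\mathsf F_q)\le1+\sqrt{2q+1}.$$

*Proof.* A connected minor can be reached by contracting edges and deleting edges that are not bridges. Deletion only removes spanning trees. If $e$ is contracted, every tree reflection of $G/e$ is induced on $\mathcal H/\mathrm{span}(b_e)$ by a reflection of a tree containing $e$. The same then holds for convex combinations. Eigenvalues of an induced map are eigenvalues of the original map, which proves the first claim.

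For the fan, use the rim entries of $y$ as coordinates and put $\sigma_i=(-1)^{i-1}$. The star of spokes gives the reflection $\mathrm{diag}(\sigma)$. Next take the paths $1,\dots,q,0$ and $q,\dots,1,0$, with sign $\sigma_i$ on the edge leaving node $i$. Their reflections have the entries
$$\sigma_i\Big(y_i+2\sum_{j<i}y_j\Big)\qquad\text{and}\qquad\sigma_i\Big(y_i+2\sum_{j>i}y_j\Big),$$
so their mean is $\sigma\mathbf 1^T$. Thus $\mathcal C$ contains $\theta\,\mathrm{diag}(\sigma)+(1-\theta)\sigma\mathbf 1^T$ for $0\le\theta\le1$. On the invariant plane spanned by $\mathbf 1$ and $\sigma$, this map has the characteristic polynomial
$$t^2-(1-\theta)(\mathbf 1^T\sigma)\,t-\theta\big(\theta+(1-\theta)q\big).$$
Since $\mathbf 1^T\sigma\ge0$, the choice $\theta=1/2$ gives a root of at least $\sqrt{q+1}/2$. For $q=3$ and $\theta=3/7$, the roots are $9/7$ and $-5/7$.

For the upper bound, let $N_1(y)=\sum_{i=1}^q|y_i|$, and let $N_2(y)$ be the largest absolute sum of $y$ over a rim interval. A spanning tree divides the rim into intervals with one spoke each. Each of its $q$ flows is at most $N_2(y)$ in absolute value, and the absolute spoke flows sum to at most $N_1(y)$. A rim interval is left only by spokes and by at most two rim edges. Therefore
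$$N_1(Ry)\le2qN_2(y),\qquad N_2(Ry)\le N_1(y)+2N_2(y).$$
Let $a=1+\sqrt{2q+1}$, so that $a^2=2q+2a$. In the norm $N_1+aN_2$, every tree reflection has norm at most $a$. □

**Theorem 2 (Full tolerance).** *If $G$ is a cactus, then $\delta^*(G)=1$. Otherwise $\delta^*(G)\le7/9$.*

*Proof.* The space $\mathcal H$ is the direct sum of the spans of the vectors $b_e$ in the individual blocks. Every tree reflection respects this sum. On a bridge it is $\pm1$.

On a cycle, orient the edges cyclically and give $y=Bf$ the norm $\max f-\min f$. This is well defined, since $f$ is unique up to a constant. The tree flow has a zero entry, and $(I+R)/2$ replaces further entries by zero. This cannot increase the norm.

For a cactus, the sum of the block norms therefore gives $\|(I+R)/2\|_*\le1$, and hence $\nu(R)\le1$. By (12), $\delta^*(G)=1$.

Any other network has two nodes joined by three internally disjoint paths, at most one of which is a single edge. It thus has the minor $\mathsf F_3$, and Proposition 4 applies. □

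**Theorem 3 (Size-independent tolerance).** *For every $q\ge3$ there is $\epsilon_q>0$ such that*
$$\delta^*(G)\le\frac2{\sqrt{q+1}}\ \text{ if }G\text{ has an }\mathsf F_q\text{ minor},\qquad\delta^*(G)\ge\epsilon_q\ \text{ otherwise}.$$
*Hence the tolerances of a family of networks have a positive infimum if and only if some fan is a minor of none of them. The fans themselves satisfy $\delta^*(\mathsf F_q)=\Theta(q^{-1/2})$.*

The proof needs one more notion. For a flow $g$, let $\Pi_Tg=f_T(Bg)$ be its rerouting along $T$. A norm $N$ on flows is *monotone* if $N(f)\le N(g)$ whenever $|f_e|\le|g_e|$ for all $e$. Call a connected multigraph *$c$-tame* if some monotone norm satisfies
$$N(\Pi_Tg)\le cN(g)\quad\text{for all spanning trees }T\text{ and all flows }g.$$
The appendix shows that networks without an $\mathsf F_q$ minor are $c$-tame, with $c$ depending only on $q$.

*Proof of Theorem 3.* The upper bound and the claim about fans follow from Proposition 4 and (12). If $G$ is $c$-tame, give $\mathcal H$ the norm $\|y\|_*=\min\{N(g):Bg=y\}$. For a minimizing $g$ and any tree reflection,
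$$\|Ry\|_*\le N\big(\mathrm{diag}(\sigma)\Pi_Tg\big)=N(\Pi_Tg)\le c\|y\|_*.$$
Thus $\mu(G)\le c$, and we may take $\epsilon_q=1/c$. □

## VI. Design examples

The triangle simulated in [1] is a cactus, so it tolerates every $\delta<1$. The same holds for rings of any length. The network $G_4$ is the complete graph on four nodes and has tolerance $1/\sqrt2$.

The mechanism can be checked by hand on $G_6$, the union of the paths $0,1,5,2,4,3$ and $5,4,0,3,1,2$. Consider the imbalance
$$y=(y_0,\dots,y_5)=(1,0,-1,-1,0,1).$$
On either path, its tree flow is $(1,1,2,1,1)$. With the signs $+,-,+,-,+$, the two reflections give
$$Ry=(1,-2,-3,-1,2,3),\qquad R'y=(3,2,-1,-3,-2,1).$$
Their mean is $2y$. If $A$ alternates equally between $I-\delta R$ and $I-\delta R'$, the correction $-kAy$ averages to $k(2\delta-1)y$. For $\delta>1/2=\sin(\pi/6)$, the feedback reinforces the imbalance.

Square grids are within a constant factor of the worst case.

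**Proposition 5 (Grids).** *The $s\times s$ grid, with $n=s^2$, satisfies*
$$\pi-o(1)\le n\,\delta^*(G)\le8+o(1).$$

*Proof.* The lower bound is Theorem 1. For the upper bound, first consider a path with $4r$ nodes and two hubs, each adjacent to all path nodes. Split the path into halves $P_1$ and $P_2$. Let $a_j$ have entries $1,-1,\dots,1,-1$ on $P_j$ and zero elsewhere.

Form a spanning tree by attaching the positive nodes of $P_1$ to the first hub and the negative ones to the second, and by joining the first hub to the second through $P_2$. Give the sign $+$ to the first, third, and subsequent odd edges of $P_2$, and the sign $-$ to all other edges. The tree flow of $a_1+a_2$ equals $r+1$ on each positive edge, so
$$R(a_1+a_2)=2(r+1)a_2-(a_1+a_2).$$
Exchanging the halves and averaging gives the eigenvalue $r$.

In the grid, let $U$ consist of column $1$ and the first $s-2$ nodes of each row congruent to $1$ modulo $4$. Let $V$ consist of column $s$ and the last $s-2$ nodes of each row congruent to $3$. Both sets are connected, and the remaining nodes form a path. At least $\lfloor(s-1)/2\rfloor(s-4)$ path nodes are adjacent to both sets. The graph above is therefore a minor of the grid with $r=(1/8-o(1))n$, and Proposition 4 applies. □

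## VII. Conclusions

The exact Dirichlet solution in the feedback term of [1] can be relaxed to a relative weight error below $\sin(\pi/n)$. For even $n$, no larger threshold holds for all networks, even planar ones of degree at most four. A size-independent accuracy suffices precisely for families that exclude a fan minor.

These limits concern guarantees for all supplies. They do not rule out larger errors when the gain is tuned to both the costs and one particular supply. We have not determined the worst case for odd $n$, where the bounds differ by $O(n^{-3})$, or the best dependence of $\epsilon_q$ on $q$. It is also open whether the two bounds in (12) always coincide.

## Appendix: Networks without a large fan minor

We use two published results. A *2-sum* identifies an edge of one graph with an edge of another and deletes this *marker* edge. A *bond* consists of two nodes and at least three parallel edges.

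- **(A)** Every 2-connected graph is assembled by 2-sums along a tree of pieces. Each piece is a cycle of length at least three, a bond, or a simple 3-connected graph. No two cycles are adjacent, and no two bonds are adjacent. The 2-sum of the pieces in any subtree is a minor of the graph [15].
- **(B)** For every $q\ge3$ there is $\ell(q)$ such that every 3-connected graph with a path of length $\ell(q)$ has a wheel with $q$ spokes as a minor ([16], building on [17]). Such a wheel contains $\mathsf F_q$.

**Proposition 6 (Tameness).** *For every $q\ge3$ there is $c$ such that every network without an $\mathsf F_q$ minor is $c$-tame.*

*Proof.* Rerouting acts separately on each block, and norms for different blocks can be added. A single edge is $1$-tame. We may thus assume that $G$ is 2-connected and apply (A).

*The pieces are tame.* A cycle is $2$-tame in the maximum norm. In the $1$-norm, rerouting increases a flow by at most the length of a longest path. By (B), every piece is therefore $c_0$-tame, with $c_0=\max\{2,\ell(q)\}$.

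*The tree of pieces has no path with $8q$ nodes.* Suppose $K_1,\dots,K_{8q}$ is such a path. Let $e_j$ be the marker shared by $K_j$ and $K_{j+1}$, and choose further edges $e_0$ in $K_1$ and $e_{8q}$ in $K_{8q}$. Each $K_j$ has a cycle through $e_{j-1}$ and $e_j$. Removing these two edges leaves two disjoint paths, possibly of length zero. In the 2-sum of the $K_j$, they concatenate to disjoint paths $P$ and $P'$.

If $K_j$ is not a cycle, it is 3-edge-connected. Then $K_j-e_{j-1}-e_j$ contains a *rung*, that is, a path from $P$ to $P'$ with no inner node on either. If $K_j$ is not a bond, $e_{j-1}$ and $e_j$ are not parallel, so $K_j$ contains an edge of $P$ or $P'$.

Divide the pieces into $2q$ consecutive groups of four. In each group, the first two pieces contain a rung, and the last two contain an edge of $P$ or $P'$. For at least $q$ groups this edge lies on the same path, say $P$. The rungs of these groups are internally disjoint and have distinct ends on $P$. Contracting $P'$ and the interiors of the rungs to a hub gives an $\mathsf F_q$ minor, a contradiction.

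*One level of 2-sums preserves tameness.* Let $K$ be $c_0$-tame with norm $N_K$. Attach a $c$-tame graph $H_e$ to each edge $e$ of $K$ by a 2-sum, where $c\ge1$. An edge that is to remain unchanged is represented by two parallel edges, which are $1$-tame. Scale the norm $N_e$ of $H_e$ so that the unit flow on its marker has norm one. For a flow $g=(g_e)$ on the resulting graph, with each $g_e$ extended by zero to the marker, define the monotone norm
$$N(g)=N_K\big((N_e(g_e))_e\big).$$

Let $T$ be a spanning tree of the resulting graph. Its part in $H_e$ is either a spanning tree of $H_e$, or becomes one when the marker is added. The edges $e$ of the first kind form a spanning tree $S$ of $K$. We compute $\Pi_Tg$ in three steps.

1. Reroute each $g_e$ along the corresponding tree of $H_e$. This leaves a flow $f_e$ on $T$ and an amount $t_e$ on the marker. By monotonicity, both $N_e(f_e)$ and $|t_e|$ are at most $cN_e(g_e)$.
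2. Reroute $t=(t_e)$ along $S$ in $K$. The result $t'$ satisfies $N_K(t')\le c_0cN(g)$.
3. For $e\in S$, reroute $t'_e$ from the marker along the tree of $H_e$. This gives a flow $f'_e$ with $N_e(f'_e)\le c|t'_e|$. Put $f'_e=0$ for $e\notin S$.

The flow $f+f'$ is supported on $T$ and has the same net outflows as $g$. It therefore equals $\Pi_Tg$, and
$$N(\Pi_Tg)\le(c+c_0c^2)N(g).$$

Root the tree of pieces and apply this estimate from the leaves upward. Fewer than $8q$ iterations of $c\mapsto c+c_0c^2$, starting from $c_0$, give a constant that depends only on $q$. □
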